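\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\He}{\mathrm{He}}

\title{Universality and Undecidability of Nash Equilibria in\\ Two-Stage Linear-Gaussian Games with Asymmetric Information}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider two-player, two-stage linear-quadratic-Gaussian games with perfect recall and partially nested information, and their exact Nash equilibria in Borel strategies with square-integrable actions. We show that such games encode every finite system of algebraic partial differential equations with rational coefficients. Each equilibrium contains a solution of the system in one of its control laws, and each solution whose Hermite expansion decays faster than geometrically occurs in an equilibrium. Consequently, no algorithm decides whether a game with rational data has an equilibrium. Some games have equilibria but no affine one, and some have equilibria but no computable one. For pure strategies, this holds with positive definite costs whose ratio is arbitrarily close to one, and for games that acquire a unique, linear, common information based Markov perfect equilibrium when observations and actions are shared with a one-step delay. For randomized strategies, it holds with nonnegative costs that are strictly convex in each player's own actions. Two stages is the shortest horizon at which these conclusions hold. The games are specially constructed, and we make no such claim about generic games or approximate equilibria.
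\end{abstract}

\section{Introduction}
In a dynamic game of asymmetric information, each controller acts on its own measurements, and its actions may alter the measurements of the other. Among such games, the linear-quadratic-Gaussian (LQG) ones are those for which explicit solutions are most expected. The model is given by finitely many matrices, and with perfect recall and positive definite costs a linear strategy has a linear best response.

Gupta, Nayyar, Langbort and Ba\c{s}ar \cite{GNLB} confirmed this expectation for games in which the beliefs based on common information do not depend on the strategies. Under a condition on the costs, their backward induction produces a Nash equilibrium by solving linear equations. They point to games in which the controllers do not share their information as the outstanding difficulty, and to feasible solution methods for them as an important goal. Two questions precede any such method. If a finite-horizon LQG game has a Nash equilibrium, must it have a linear one? Is there any algorithm, however slow, that decides whether an equilibrium exists, or that finds one when it does?

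We answer these questions in the negative, for two controllers and two stages. The reason is that the equilibrium conditions of these games can express arbitrary algebraic differential equations.

\subsection{Previous Work}
Linear strategies are optimal in static LQG teams \cite{Radner} and in dynamic LQG teams with partially nested information \cite{HC}. Under conditions on the costs, Ba\c{s}ar obtained a unique and affine Nash equilibrium in static games \cite{B75} and in games with one-step delayed sharing of observations \cite{B78}. Static quadratic games with generic parameters are treated in \cite{LMO}. The common information approach to games was introduced in \cite{NGLB} and carried over to linear-Gaussian models in \cite{GNLB}.

For beliefs that depend on the strategies, \cite{VA,HA} construct linear equilibria from solutions of fixed-point equations. Recent work also stays within linear strategies, either by restricting the controllers to them \cite{GSS} or by showing that they are closed under best responses \cite{Bab}. Nonlinear equilibria occur in Witsenhausen's team problem \cite{Wit}, which is not partially nested, and in deterministic games with memory \cite{B74}. In both examples they coexist with linear equilibria. A discrete version of Witsenhausen's problem is NP-complete \cite{PT}.

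Our proof uses two ideas from elsewhere. The first is signal jamming \cite{Holm}; see also \cite{Bag}. An observer who subtracts the equilibrium action from a noisy signal mistakes any deviation for noise. The second is the encoding of Diophantine equations by differential equations, due to Adler \cite{Adler} and to Denef and Lipshitz \cite{DL}. The systems in Subsections \ref{sub:undec} and \ref{sub:noncomp} are Hermite versions of the power series constructions in \cite{DL}. What is new here is the realization of differential systems by LQG games.

\subsection{Contributions of this Paper}
From any algebraic differential system with rational coefficients we construct a two-stage game. Its pure equilibria yield solutions of the system, and all solutions with sufficiently fast Hermite decay yield equilibria. We deduce that existence of an equilibrium is undecidable, and that equilibria may exist although none is affine, or although none is computable.

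The constructed games lie next to two classes that are solved by linear equations. Their information is partially nested and their costs are positive definite and nearly equal, whereas exactly equal costs would give a linear equilibrium by \cite{HC}. If the first-stage observations and actions are shared, they satisfy the assumptions of \cite{GNLB}. A second construction extends the conclusions to randomized strategies. In that construction we claim only that the costs are nonnegative and strictly convex in each controller's own actions.

\subsection{Notation}\label{sub:notation}
We write $\mathbb N=\{0,1,2,\dots\}$, $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the $L^2$ norm. For a multi-index $n\in\mathbb N^d$, $|n|$ is the sum of its entries and $n!$ is the product of their factorials. The $j$th unit multi-index is $e_j$. The Hermite polynomial $\He_n(z)=\prod_j\He_{n_j}(z_j)$ is monic, and $\|\He_n\|^2=n!$ under the standard Gaussian measure. We set
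\[
\Lambda_j=z_j\partial_j-\partial_j^2,\qquad\text{so that}\qquad \Lambda_j\He_n=n_j\He_n .
\]

For a zero-mean Gaussian vector $G$, let $L^2(G)$ be the space of square-integrable functions of $G$. Its $k$th \emph{chaos} consists of the polynomials of degree at most $k$ that are orthogonal to all polynomials of lower degree. The component of $F$ in the $k$th chaos is $F^{(k)}$. We write
\[
F\in\A \ \text{ if }\ \sum_k c^k\|F^{(k)}\|<\infty\ \text{ for some }c>1,\qquad
F\in\A_\infty\ \text{ if this holds for every }c>1 .
\]
For vector-valued functions these conditions apply to each coordinate, and functions on $\mathbb R^d$ are regarded as functions of a standard Gaussian vector. The class $\A_\infty$, studied in \cite{PotT}, contains the polynomials and the exponentials, sines and cosines of affine functions.

We use two standard facts \cite[Chapters 3--5]{Janson}.
\begin{enumerate}
\item[(F1)] The $k$th chaos is spanned by the Wick products ${:}G_1\cdots G_k{:}$ of linear functions of $G$. These products are symmetric and multilinear, they factor over independent variables, and ${:}Z^n{:}=\He_n(Z)$ for standard Gaussian $Z$. Conditional expectation given a jointly Gaussian vector acts on a Wick product factor by factor. Thus its action on the $k$th chaos is the $k$th symmetric tensor power of its action on linear functions.
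\item[(F2)] The $L^4$ norm of $F^{(k)}$ is at most $3^{k/2}\|F^{(k)}\|$.
\end{enumerate}

\subsection{Outline of the Paper}
Section \ref{sec:problem} defines the games. Section \ref{sec:main} states the two encoding theorems and gives the constructions. Section \ref{sec:conseq} derives the consequences for linearity and computation. Section \ref{sec:disc} compares our games with the solvable classes, and Section \ref{sec:conc} concludes. The lemmas are proved in the appendices.

\section{Problem Formulation}\label{sec:problem}
Let $W$ be a zero-mean Gaussian vector with positive definite covariance. Controller $i\in\{1,2\}$ chooses an action $U^i_t$ in a Euclidean space at each stage $t\in\{1,2\}$, and $U$ denotes the vector of all actions. Controller $i$ minimizes $J^i=\E[c^i(W,U)]$. Here $c^i$ is a nonnegative quadratic form whose restriction to $(U^i_1,U^i_2)$ is positive definite.

\subsection{Information Structures of the Controllers}
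Let $X$, $X^+$, $Y$ and $\eta$ be linear functions of $W$, with $X$ a subvector of $X^+$. A subvector $u$ of $U^1_1$ is monitored through the signal
\[
S=u+\eta .
\]
Each controller remembers its own actions, and in addition has the following information.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|c|c|}\hline
 & Stage 1 & Stage 2\\\hline
Controller 1 & $X$ & $X^+$\\\hline
Controller 2 & $Y$ & $(X,Y,S)$\\\hline
\end{tabular}
\end{center}
Both controllers have perfect recall. The only action that affects the other controller's measurements is $u$, and Controller 2 learns the information $X$ on which $u$ was based. The information structure is therefore partially nested.

This is an instance of the model of \cite[Section 2]{GNLB}. The state is $W$ at stage 1 and $(W,U^1_1,U^2_1)$ at stage 2, and only the first observation of Controller 1 is shared. In the sequel, \emph{game} means a game of this form. It is \emph{rational} if the covariance of $W$, the observation matrices and the costs have rational entries. For $\kappa\in(0,1)$, it is \emph{$\kappa$-aligned} if both costs are positive definite in $(W,U)$ and
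\[
(1-\kappa)c^1\le c^2\le(1+\kappa)c^1 .
\]

\subsection{Admissible Strategies of Controllers}
A \emph{pure strategy} specifies each action as a Borel function of the available information. A controller's own earlier action can be substituted out, so we omit it from the arguments. A \emph{randomized strategy} may also depend on a private uniform random variable $\omega^i$, where $W,\omega^1,\omega^2$ are independent. This includes behavioral strategies.

\begin{definition}
A pure (respectively, randomized) \emph{equilibrium} is a profile of pure (respectively, randomized) strategies under which $\E|U|^2<\infty$ and neither controller can lower its cost by a unilateral deviation.
\end{definition}

The integrability requirement excludes profiles at which every deviation has infinite cost. With positive definite costs it says exactly that $J^1$ and $J^2$ are finite. Deviations need not be square integrable. Conditioning on $\omega^i$ shows that a pure equilibrium is also a randomized equilibrium.

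\subsection{Differential Systems}
A \emph{differential system} $\D$ in unknown functions $F_1,\dots,F_{r_0}:\mathbb R^d\to\mathbb R$, $d\geq 1$, is a finite list of polynomial equations with rational coefficients in $z_1,\dots,z_d$, the $F_l$, and their partial derivatives. A \emph{solution} is a tuple of smooth functions that satisfies the equations on all of $\mathbb R^d$. For $\sigma\in\{-1,1\}^d$ we write $\sigma z=(\sigma_1z_1,\dots,\sigma_dz_d)$.

\begin{lemma}\label{lem:classes}
Every function on $\mathbb R^d$ in $\A$ has a smooth version. Differentiation and multiplication by a coordinate preserve $\A$ and $\A_\infty$, and on these classes they act term by term on Hermite expansions. The class $\A_\infty$ is closed under products.
\end{lemma}
\begin{proof}See Appendix \ref{app:classes}.\end{proof}

\section{Main Results}\label{sec:main}
\begin{theorem}\label{thm:main}
Given a differential system $\D$ and a rational $\kappa\in(0,1)$, one can compute a rational $\kappa$-aligned game \textbf{G1} with the following properties. The observation $Y$ contains a standard Gaussian vector $Z\in\mathbb R^d$ and an independent variable $R_0$ of variance $2$. The action $U^2_1$ contains scalars $\varphi_1,\dots,\varphi_{r_0}$. Moreover:
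\begin{enumerate}
\item For every pure equilibrium there are a solution $F\in\A$ of $\D$ and signs $\sigma$ such that
\begin{equation}\label{eq:display}
\varphi_l=R_0\,F_l(\sigma Z)\quad\text{almost surely},\qquad l=1,\dots,r_0 .
\end{equation}
\item For every solution $F\in\A_\infty$ of $\D$ there is a pure equilibrium satisfying \eqref{eq:display} with $\sigma=(1,\dots,1)$. If $F$ is polynomial, all control laws can be taken polynomial.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:mixed}
Given a differential system $\D$, one can compute a rational game \textbf{G2}, not required to be $\kappa$-aligned, for which Part 2 of Theorem \ref{thm:main} holds and Part 1 holds for every randomized equilibrium.
\end{theorem}

The construction has four steps.
\begin{enumerate}
\item We rewrite $\D$ using only affine relations, the operators $\Lambda_j$, and squaring.
\item We choose the observations so that two forecasting operators, together with squaring, express these relations.
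\item We choose the costs so that the resulting equations are the first-order conditions for $u$, and so that these conditions imply global optimality.
\item We add actions that make randomization of $u$ incompatible with equilibrium.
\end{enumerate}

\subsection{Reduction to a Basic System}
A \emph{basic system} in unknown functions $\Psi_1,\dots,\Psi_r$ on $\mathbb R^d$ is a finite list of equations of the types
\begin{equation}\label{eq:basic}
\alpha_0+\sum_l\alpha_l\Psi_l=0\quad(\alpha_l\in\mathbb Q),\qquad\quad \Psi_l=\Lambda_j\Psi_i,\qquad\quad \Psi_l=\Psi_i^2 .
\end{equation}
We denote by $s$ the number of equations of the third type.

\begin{lemma}\label{lem:basic}
From $\D$ one can compute a basic system with $r\ge r_0$ and $s\ge1$ such that:
\begin{enumerate}
\item If $\Psi\in\A$ solves it, then for some signs $\sigma$ the functions $F_l(z)=\Psi_l(\sigma z)$, $l\le r_0$, solve $\D$.
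\item Every solution of $\D$ in $\A_\infty$ extends to a solution of the basic system in $\A_\infty$. Polynomial solutions extend to polynomial solutions.
\end{enumerate}
\end{lemma}
\begin{proof}See Appendix \ref{app:basic}.\end{proof}

\subsection{Observations of the Controllers}
Fix an integer $m\ge s$, to be determined in Lemma \ref{lem:forecast}. Let $2=p_0<p_1<\dots<p_{s+d}$ be the first primes, and let
\[
\Theta=(Z_1,\dots,Z_d,V_0,\dots,V_{s+d})
\]
be standard Gaussian. Let $\Gamma$ be the adjacency matrix of the graph on the coordinates of $\Theta$ with edges $\{Z_j,V_{s+j}\}$ for $1\le j\le d$ and $\{V_0,V_k\}$ for $1\le k\le s$. Put
\[
\epsilon=\frac1{s+1},\qquad \Sigma=\tfrac12(I+\epsilon\Gamma).
\]
All degrees in the graph are at most $s$, so $0<\Sigma<I$.

Take zero-mean Gaussian variables $E$, $\xi_0,\dots,\xi_{s+d}$ and $\eta_{s+1},\dots,\eta_m$, independent of each other and of $\Theta$. The vector $E$ has covariance $\Sigma^{-1}-I$, the scalar $\xi_i$ has variance $p_i-1$, and each $\eta_k$ has variance $1$. Define
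\begin{gather*}
X=\Theta+E,\qquad R_i=V_i+\xi_i,\qquad \eta=(V_1,\dots,V_s,\eta_{s+1},\dots,\eta_m),\\
Y=(Z,R),\qquad X^+=(X,Z,V,\eta_{s+1},\dots,\eta_m),\qquad W=(X^+,R).
\end{gather*}
The covariance of $W$ is rational and positive definite. Gaussian regression gives
\begin{equation}\label{eq:regress}
\E[Y\mid X^+]=\Theta,\qquad \E[Y\mid X]=\Sigma X,\qquad \E[X\mid Y]=\E[\Theta\mid Y]=\big(Z,(R_i/p_i)_i\big).
\end{equation}

\begin{lemma}\label{lem:gauss}
The following statements hold.
\begin{enumerate}
\item If $F(Y)$ is integrable and $\E[F(Y)\mid X]=0$, then $F(Y)=0$ almost surely.
\item If $f\in L^2(X)$, then $\E[f\mid Y]\in\A$. Every function of $Y$ in $\A_\infty$ has this form, and for a polynomial one can take $f$ polynomial.
\item Let $\delta(X,\omega^1)\in\mathbb R^m$ be Borel. An almost sure identity between Borel functions of $(W,\omega^1,\omega^2)$ remains valid when the coordinates $\eta$ of $W$ are replaced by $\eta+\delta$ and the other coordinates, including $X$ and $Y$, are kept fixed.
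\end{enumerate}
\end{lemma}
\begin{proof}See Appendix \ref{app:gauss}.\end{proof}

\subsection{A System of Equations for Forecasts}
Define two self-adjoint contractions of $L^2(Y)$, neither of which depends on $m$:
\[
M\varphi=\E\big[\E[\varphi\mid X^+]\,\big|\,Y\big],\qquad N\varphi=\E\big[\E[\varphi\mid X]\,\big|\,Y\big].
\]
They are Controller 2's forecasts of Controller 1's two forecasts of $\varphi$. Given $m\times m$ matrices $A,B,C$ and a vector $\beta\in\mathbb R^m$, set
\[
\ell(\varphi)=A\varphi+BM\varphi+CN\varphi+\beta R_0,\qquad \varphi\in L^2(Y)^m,
\]
where $M$ and $N$ act on each coordinate. With $\Phi_k=\varphi_{r+k}/R_k$, the \emph{forecast system} is
\begin{align}
\ell_k(\varphi)&=0, && s<k\le m,\label{eq:lin}\\
\ell_k(\varphi)+R_k\Phi_k^2&=0, && 1\le k\le s.\label{eq:quad}
\end{align}

\begin{lemma}\label{lem:forecast}
From a basic system with $s\geq1$ one can compute $m\ge r+2s$ and $A,B,C,\beta$, with rational entries in $[-1,1]$, such that:
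\begin{enumerate}
\item Equations \eqref{eq:lin} alone imply $\Phi_k\in L^2(Z)$ for $1\le k\le s$.
\item If $\varphi\in\A$ solves the forecast system, then $\varphi_l=R_0\Psi_l(Z)$, $l\le r$, for a solution $\Psi\in\A$ of the basic system.
\item Every solution $\Psi\in\A_\infty$ of the basic system arises in this way from a solution $\varphi\in\A_\infty$, which can be taken polynomial if $\Psi$ is polynomial.
\end{enumerate}
\end{lemma}
\begin{proof}See Appendix \ref{app:forecast}.\end{proof}

The primes serve to separate the eigenspaces of $M$. The operator $N$ moves functions between these eigenspaces, and the integer eigenvalues of $\Lambda_j$ then appear as binomial coefficients.

\subsection{Cost Functions of Game G1}
The actions are
\[
U^1_1=(u,v),\qquad U^2_1=(\varphi,\mu,\nu),\qquad U^1_2=a,\qquad U^2_2=(g,h),
\]
with $h\in\mathbb R^s$ and the other seven vectors in $\mathbb R^m$. We abbreviate
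\[
\hat g=g-\eta,\qquad a'=(a_{r+1},\dots,a_{r+s}),\qquad \ell=A\varphi+B\mu+C\nu+\beta R_0,\qquad \tau=\frac{\kappa}{20m}.
\]
The costs of game \textbf{G1} are
\begin{align}
c^1&=|W|^2+|u-\hat g|^2+\tau^{-2}|\hat g+\tau^8\ell|^2+\tau^2|\varphi|^2\nonumber\\
&\qquad+\tau^4\big(|v-\varphi|^2+|a-\varphi|^2\big)+\tau^6\big(|\mu|^2+|\nu|^2+|h|^2\big),\label{eq:c1}\\
c^2&=|W|^2+|u|^2+\tau^{-2}|\hat g|^2+\tau^2|\varphi-u|^2\nonumber\\
&\qquad+\tau^4\big(|v|^2+|a|^2\big)+\tau^6\big(|\mu-a|^2+|\nu-v|^2+|h-a'|^2\big).\label{eq:c2}
\end{align}

Every action other than $u$ is a least-squares forecast. If Controller 1 is expected to play $u=f(X)$, then Controller 2 estimates $\eta$ by $g=S-f(X)$. Hence $u-\hat g=f(X)$ whatever Controller 1 actually does. The first-order condition for $u$ therefore does not determine $f$ directly. It constrains the forecasts of $f$ instead.

\begin{lemma}\label{lem:game}
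In every pure equilibrium of \textbf{G1}, the action $\varphi$ belongs to $\A$ and solves the forecast system. Conversely, every solution in $\A_\infty$ of the forecast system is the action $\varphi$ of a pure equilibrium. For a polynomial solution, all control laws can be taken polynomial.
\end{lemma}
\begin{proof}See Appendix \ref{app:game}.\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Parts 1 and 2 follow by combining Lemmas \ref{lem:basic}, \ref{lem:forecast} and \ref{lem:game}. To check that the game is $\kappa$-aligned, consider the positive definite form
\[
c^0=|W|^2+|u|^2+\tau^{-2}|\hat g|^2+\tau^2|\varphi|^2+\tau^4\big(|v|^2+|a|^2\big)+\tau^6\big(|\mu|^2+|\nu|^2+|h|^2\big).
\]
The entries of $A,B,C,\beta$ lie in $[-1,1]$, so $\tau^7|\ell|\le4m^2\tau^4\sqrt{c^0}\le\tau\sqrt{c^0}$. Regard $c^0,c^1,c^2$ as squared norms of vectors with one block for each displayed term. The vector of $c^i$ differs from that of $c^0$ in four blocks, each time by at most $\tau\sqrt{c^0}$. Thus $|\sqrt{c^i}-\sqrt{c^0}|\le2\tau\sqrt{c^0}$ for $i=1,2$. Both costs are positive definite, and each is at most $\big(\frac{1+2\tau}{1-2\tau}\big)^2\le1+\kappa$ times the other.
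\end{proof}

\subsection{Randomized Strategies and Game G2}
Game \textbf{G2} is \textbf{G1}, say with $\kappa=1/2$, together with three further actions in $\mathbb R^m$. Controller 1 chooses $b$ at stage 1 and $q^1$ at stage 2, and Controller 2 chooses $q^2$ at stage 2. None of them is observed by the other controller. With $\hat u=S-g=u-\hat g$, the costs are
\begin{equation}\label{eq:G2}
c^1+|b-\hat u|^2+|q^1-q^2-u+b|^2\qquad\text{and}\qquad c^2+|q^2-q^1|^2 .
\end{equation}
They are nonnegative, and each is positive definite in its controller's own actions.

\begin{lemma}\label{lem:pure}
Every pure equilibrium of \textbf{G1} extends to a pure equilibrium of \textbf{G2}. In every randomized equilibrium of \textbf{G2}, the actions other than $b,q^1,q^2$ agree almost surely with those of a pure equilibrium of \textbf{G1}.
\end{lemma}
\begin{proof}See Appendix \ref{app:pure}.\end{proof}

Theorem \ref{thm:mixed} follows at once from Lemma \ref{lem:pure} and Theorem \ref{thm:main}.

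\begin{remark}\label{rem:fixed}
The integers $r,s,m$ depend only on the monomials listed in $\D$, and a monomial may be listed with coefficient zero. The coefficients enter only the affine equations in \eqref{eq:basic}, and hence only $A$ and $\beta$. Changing them changes nothing in \textbf{G1} or \textbf{G2} except the cost of Controller 1.
\end{remark}

\section{Consequences for Linearity and Computation}\label{sec:conseq}
Call an equilibrium \emph{computable} if some algorithm, given a rational $\varepsilon>0$, outputs a polynomial map $\pi$ with rational coefficients such that $\|U^2_1-\pi(Y)\|\le\varepsilon$. This asks only for mean-square approximations of one control law.

\begin{theorem}\label{thm:conseq}
Fix a rational $\kappa\in(0,1)$. The following statements hold for pure equilibria of rational $\kappa$-aligned games. They also hold for randomized equilibria of rational games.
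\begin{enumerate}
\item Some game has an equilibrium but no equilibrium in affine strategies.
\item Neither the set of games with an equilibrium nor the set of games without one is recursively enumerable. This remains true when all data except the cost of Controller 1 are suitably fixed.
\item Some game has an equilibrium but no computable equilibrium.
\end{enumerate}
\end{theorem}

We prove the three parts in turn. In each case we apply Theorem \ref{thm:main} for pure equilibria and Theorem \ref{thm:mixed} for randomized ones.

\subsection{An Illustrative Example}
Take $d=1$ and the system
\[
F''+F=0,\qquad F^2+(F')^2=1 .
\]
Its solutions are the functions $\sin(z+\theta)$. They belong to $\A_\infty$ because $e^{\mathrm iz}=e^{-1/2}\sum_k\mathrm i^k\He_k(z)/k!$, and the family is closed under $z\mapsto-z$. The associated game therefore has equilibria, and in every one of them
\[
\varphi_1=R_0\sin(Z+\theta)
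\]
for some constant $\theta$. This action is not affine in $Y$, even up to independent noise. Part 1 follows.

\subsection{Undecidability of Existence}\label{sub:undec}
The Davis--Putnam--Robinson--Matiyasevich theorem \cite{Mat} states that for every recursively enumerable $K\subset\mathbb N$ there is an integer polynomial $P$ such that $e\in K$ if and only if $P(e,n)=0$ for some $n\in\mathbb N^d$. Choose $K$ nonrecursive, so that its complement is not recursively enumerable. Write $P_e(\Lambda)=P(e,\Lambda_1,\dots,\Lambda_d)$ and $\bar\Lambda=\sum_j\Lambda_j$.

By Lemma \ref{lem:classes}, $P_e(\Lambda)$ acts on $\A$ by multiplying the coefficient of $\He_n$ by $P(e,n)$. Likewise, $\bar\Lambda H$ has mean zero for every $H\in\A$. Conversely, every mean-zero function in $\A_\infty$ equals $\bar\Lambda H$ for some $H\in\A_\infty$, obtained by dividing its $k$th component by $k$.

Consider first the system
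\begin{equation}\label{eq:sys1}
P_e(\Lambda)F=0,\qquad F^2-1=\bar\Lambda H .
\end{equation}
A solution in $\A$ has $\|F\|=1$. Some Hermite coefficient of $F$ is then nonzero, and its index is a zero of $P(e,\cdot)$. Conversely, a zero $n$ gives a solution in $\A_\infty$ with $F=\He_n/\sqrt{n!}$. The associated game thus has an equilibrium if and only if $e\in K$.

Next, the equations
\begin{equation}\label{eq:exp}
\partial_jG=G\quad(1\le j\le d),\qquad G-1=\bar\Lambda\tilde H
\end{equation}
have a solution in $\A_\infty$, and every solution in $\A$ satisfies
\[
G=\exp\Big(\sum_jz_j-\frac d2\Big)=\sum_n\frac{\He_n}{n!}.
\]
Add to them, for $e'\in\mathbb N$, the equation
\begin{equation}\label{eq:sys2}
P_{e'}(\Lambda)\tilde F=G .
\end{equation}
If $P(e',n)=0$ for some $n$, comparing coefficients of $\He_n$ shows that there is no solution in $\A$. Otherwise $|P(e',n)|\ge1$ for all $n$, and $\tilde F=\sum_n\He_n/(n!\,P(e',n))$ is a solution in $\A_\infty$.

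The game associated with \eqref{eq:sys1}--\eqref{eq:sys2} together therefore has an equilibrium if and only if $e\in K$ and $e'\notin K$. Fixing $e\in K$ and varying $e'$ shows that the games with an equilibrium cannot be enumerated. Fixing $e'\notin K$ and varying $e$ shows the same for the games without one. By Remark \ref{rem:fixed}, only the cost of Controller 1 depends on $(e,e')$. This proves Part 2.

\subsection{A Game with No Computable Equilibrium}\label{sub:noncomp}
There are disjoint recursively enumerable sets $K_0,K_1\subset\mathbb N$ such that no recursive set contains $K_1$ and avoids $K_0$ \cite{Rogers}. Choose integer polynomials $Q_0,Q_1$ in a common number $d$ of variables such that $e\in K_i$ if and only if $Q_i$ has a zero $n\in\mathbb N^d$ with $n_1=e$. Consider \eqref{eq:exp} together with
\[
\partial_jF=F\quad(2\le j\le d),\qquad F=Q_0(\Lambda)H_0,\qquad F-G=Q_1(\Lambda)H_1,
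\]
and list $F$ as the first unknown.

For $F\in\A$, the first group of equations says that $F=\sum_n\chi_{n_1}\He_n/n!$ for a real sequence $(\chi_e)$. The last two equations force $\chi_e=0$ on $K_0$ and $\chi_e=1$ on $K_1$. A solution in $\A_\infty$ exists: let $\chi$ be the indicator of $K_1$, and obtain $H_0$ and $H_1$ by dividing the nonzero coefficients of $F$ and $F-G$ by the nonzero integers $Q_0(n)$ and $Q_1(n)$, respectively. Hence the associated game has an equilibrium.

In every equilibrium, \eqref{eq:display} gives
\[
\big|\E[\varphi_1R_0\He_e(Z_1)]\big|=2|\chi_e| .
\]
If the equilibrium were computable, the Cauchy--Schwarz inequality would let us compute, for each $e$, a rational number within $1/4$ of $|\chi_e|$. The set of $e$ for which this number exceeds $1/2$ would be recursive, would contain $K_1$ and would avoid $K_0$. This contradiction proves Part 3 and completes the proof of Theorem \ref{thm:conseq}. \qed

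\section{Discussion}\label{sec:disc}
We first show that strategy independence of beliefs removes all of this behavior from \textbf{G1}, with no change in the costs. Assumptions are numbered as in the arXiv version of \cite{GNLB}.

\begin{proposition}
Modify \textbf{G1} by revealing all first-stage observations and actions to both controllers before stage 2. The resulting game satisfies Assumptions 1, 2 and 4 of \cite{GNLB}. It has a unique common information based Markov perfect equilibrium, which is linear.
\end{proposition}
\begin{proof}
One-step delayed sharing satisfies Assumptions 1 and 2, as noted in \cite{GNLB}. Assumption 4 holds if, at each step of the backward induction, the product of the two best-response matrices is similar to a matrix of norm less than one. It is enough for this product to be nilpotent.

At stage 2, Controller 1 plays $a=\varphi$ regardless of $(g,h)$, so the product is zero. Controller 2 plays $g=S-u=\eta$ and $h=a'$. After substitution in \eqref{eq:c1} and \eqref{eq:c2}, the best responses at stage 1 are
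\[
u=0,\qquad v=\E[\varphi\mid X],\qquad \varphi=\mu=\frac{\E[u\mid Y]}{1+\tau^2},\qquad \nu=\E[v\mid Y].
\]
The product of the matrices sends $(u,v)$ to $(0,u/(1+\tau^2))$ and is nilpotent. Each stage has exactly one solution, and it is linear.
\end{proof}

The horizon cannot be shortened. We include the familiar projection argument for completeness.

\begin{proposition}
A one-stage game that has a randomized equilibrium has a linear pure equilibrium. For rational data, existence is decided by a finite system of linear equations.
\end{proposition}
\begin{proof}
By strict convexity in own actions, the equilibrium conditions are
\[
U^1_1=\E[T_1U^2_1+D_1W\mid X],\qquad U^2_1=\E[T_2U^1_1+D_2W\mid Y],
\]
with matrices $T_i,D_i$ determined by the costs. By (F1), projection onto the first chaos commutes with both conditional expectations. It therefore sends any solution to a linear solution. For linear strategies, the conditions are linear equations in the gains.
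\end{proof}

Nor can $\kappa$ be taken equal to zero. If $c^1=c^2$ is positive definite, the problem is a partially nested team, and its linear optimum \cite{HC} is an equilibrium.

This observation also shows a limit of our results. In a $\kappa$-aligned game, consider the team optimum for $c^1$. Controller 1 cannot improve on it, and Controller 2 cannot reduce its cost below $(1-\kappa)/(1+\kappa)$ times its value there. Theorem \ref{thm:conseq} is thus a statement about exact equilibria. The construction also uses exact relations among the coefficients, and we do not claim that its properties survive perturbation of the data.

\section{Conclusion and Future Work}\label{sec:conc}
Two-stage, two-player LQG games with perfect recall and partially nested information encode arbitrary algebraic differential systems over the rationals. Once beliefs may depend on strategies, a search among linear strategies can miss every equilibrium, existence cannot be decided, and an equilibrium that is known to exist may be impossible to compute. An algorithm for exact equilibria must therefore restrict the information structure or the costs, as that of \cite{GNLB} does.

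We do not know whether generic LQG games have a randomized equilibrium. We also leave open whether Theorem \ref{thm:mixed} holds for $\kappa$-aligned games, and what the smallest dimensions are in which existence is undecidable.

\appendix

\section{Proof of Lemma \ref{lem:classes}}\label{app:classes}
We have $\partial_j\He_n=n_j\He_{n-e_j}$ and $z_j\He_n=\He_{n+e_j}+n_j\He_{n-e_j}$. Both operators thus map the $k$th chaos into the sum of its two neighbors, with norm at most $2\sqrt{k+1}$. Applied term by term to $F\in\A$, each gives a series that converges in $L^2$ to an element of $\A$, and likewise for $\A_\infty$. Convergence in Gaussian $L^2$ implies convergence as distributions, so the sums are $\partial_jF$ and $z_jF$. All derivatives of $F$ are then locally square integrable, and $F$ is smooth by Sobolev's embedding theorem.

Let $F,G\in\A_\infty$. The product $F^{(k)}G^{(l)}$ has degree at most $k+l$. By (F2) and the Cauchy--Schwarz inequality, for every $c>1$,
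\[
\sum_ic^i\|(FG)^{(i)}\|\le\sum_{k,l}(k+l+1)\,(c\sqrt3)^{k+l}\,\|F^{(k)}\|\,\|G^{(l)}\|<\infty .
\]

\section{Proof of Lemma \ref{lem:basic}}\label{app:basic}
Products reduce to squares through $2FG=(F+G)^2-F^2-G^2$. By naming intermediate results, we can therefore turn any equation built from rational constants, sums, products and the $\Lambda_j$ into equations of the types \eqref{eq:basic}.

Introduce unknowns $t_1,\dots,t_d$ with
\[
\Lambda_jt_j=t_j,\qquad \Lambda_kt_j=0\quad(k\ne j),\qquad \Lambda_j(t_j^2)=2t_j^2-2 .
\]
In $\A$, the first two conditions say that $t_j=\sigma_jz_j$ for a real number $\sigma_j$. Since $\Lambda_jz_j^2=2z_j^2-2$, the third says that $\sigma_j^2=1$. For smooth $\Psi$ we have $\Lambda_j(z_j\Psi)=z_j\Psi+z_j\Lambda_j\Psi-2\partial_j\Psi$, and hence
\[
D_j\Psi:=\tfrac12\big(t_j\Psi+t_j\Lambda_j\Psi-\Lambda_j(t_j\Psi)\big)=\sigma_j\partial_j\Psi .
\]
In $\D$, replace $F_l$ by $\Psi_l$, $z_j$ by $t_j$ and $\partial_j$ by $D_j$. Name every monomial and every intermediate result, so that each equation of $\D$ becomes one affine equation. This defines the basic system. Part 1 is the chain rule. For Part 2, take $t_j=z_j$. All the added unknowns are then in $\A_\infty$ by Lemma \ref{lem:classes}, and they are polynomials if $F$ is.

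\section{Proof of Lemma \ref{lem:gauss}}\label{app:gauss}
By \eqref{eq:regress}, $X=TY+E'$, where $T$ is an invertible diagonal matrix and $E'$ is Gaussian and independent of $Y$.

\emph{Part 1.} For every vector $\theta$,
\[
0=\E\big[F(Y)e^{\mathrm i\theta\cdot X}\big]=\E\big[F(Y)e^{\mathrm i\theta\cdot TY}\big]\,\E\big[e^{\mathrm i\theta\cdot E'}\big].
\]
The last factor is nonzero. Thus the product of $F$ and the density of $Y$ has zero Fourier transform, and $F(Y)=0$.

\emph{Part 2.} The map $\E[\,\cdot\mid Y]$ is a bijection from the linear functions of $X$ onto those of $Y$. These finite-dimensional spaces intersect trivially, because $(X,Y)$ is nondegenerate. The map therefore has norm $\rho<1$. Let $\rho'$ be the norm of its inverse. By (F1), $\E[\,\cdot\mid Y]$ maps the $k$th chaos of $X$ bijectively onto that of $Y$, with norm at most $\rho^k$ and with inverse of norm at most $(\rho')^k$. Both claims follow by summing over $k$.

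\emph{Part 3.} The vector $W$ has an everywhere positive density and is independent of $(\omega^1,\omega^2)$. When all the other coordinates are fixed, the replacement is a translation of $\eta$. It preserves null sets by Fubini's theorem.

\section{Proof of Lemma \ref{lem:forecast}}\label{app:forecast}
\emph{Step 1: The operators.} Write $j'=s+j$. For $1\le j\le d$ and $1\le k\le s$, \eqref{eq:regress} gives $MZ_j=Z_j$, $MR_i=R_i/p_i$ for all $i$, and
\begin{align*}
2NZ_j&=Z_j+\epsilon R_{j'}/p_{j'}, & 2NR_{j'}&=R_{j'}/p_{j'}+\epsilon Z_j,\\
2NR_0&=R_0/p_0+\epsilon\sum_{i=1}^sR_i/p_i, & 2NR_k&=R_k/p_k+\epsilon R_0/p_0 .
\end{align*}
The coordinates of $Y$ are independent, so the Wick monomials ${:}Z^nR^l{:}$ form an orthogonal basis of $L^2(Y)$. By (F1), each is an eigenvector of $M$, with eigenvalue $\prod_ip_i^{-l_i}$.

For a set $J\subset\{0,\dots,s+d\}$, put $\lambda_J=\prod_{i\in J}p_i^{-1}$. By unique factorization,
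\[
\ker(M-\lambda_J)=\Big\{\Psi(Z)\prod_{i\in J}R_i:\ \Psi\in L^2(Z)\Big\}.
\]
Let $\Pi_J$ be the orthogonal projection onto this space; we omit braces in the subscript. Write $\He_n$ for $\He_n(Z)$ and put $\vartheta_n=2^{-|n|-1}$. Applying $N$ factor by factor and expanding, we obtain
\begin{align}
\Pi_0N(R_0\He_n)&=\frac{\vartheta_n}{p_0}\,R_0\He_n,\label{eq:n1}\\
\Pi_{0,j'}N(R_0\He_n)&=\frac{\vartheta_n\epsilon\,n_j}{p_0p_{j'}}\,R_0R_{j'}\He_{n-e_j},\label{eq:n2}\\
\Pi_0N(R_0R_{j'}\He_{n-e_j})&=\frac{\vartheta_n\epsilon}{p_0}\,R_0\He_n\qquad(n_j\ge1),\label{eq:n3}\\
\Pi_kN(R_0\He_n)=\epsilon\,\Pi_kN(R_k\He_n)&=\frac{\vartheta_n\epsilon}{p_k}\,R_k\He_n .\label{eq:n4}
\end{align}
The right side of \eqref{eq:n2} is zero when $n_j=0$.

Let $\Psi,\Psi'\in L^2(Z)$. All the operators are bounded, so we may compare coefficients. By \eqref{eq:n1}--\eqref{eq:n3}, the equation
\begin{equation}\label{eq:number}
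p_{j'}\,\Pi_0N\Pi_{0,j'}N(R_0\Psi)=\epsilon^2\,\Pi_0N\Pi_0N(R_0\Psi')
\end{equation}
holds if and only if, for each $n$, the coefficient of $\He_n$ in $\Psi'$ is $n_j$ times that in $\Psi$. For $\Psi\in\A$ this means $\Psi'=\Lambda_j\Psi$. By \eqref{eq:n4},
\begin{equation}\label{eq:copy}
\Pi_kN(R_0\Psi-\epsilon R_k\Psi')=0\quad\Longleftrightarrow\quad\Psi=\Psi' .
\end{equation}

\emph{Step 2: Elimination of the projections.} For $\psi,\chi\in L^2(Y)$, we claim that $\chi=\Pi_J\psi$ if and only if there is $\zeta\in L^2(Y)$ with
\begin{equation}\label{eq:proj}
(M-\lambda_J)\chi=0,\qquad \psi-\chi=(M-\lambda_J)\zeta .
\end{equation}
Indeed, the range of the self-adjoint operator $M-\lambda_J$ is orthogonal to its kernel, so \eqref{eq:proj} implies $\chi=\Pi_J\psi$. Conversely, the eigenvalues of $M$ are reciprocals of positive integers, so $\lambda_J$ is at positive distance from the others. We obtain $\zeta$ by dividing each nonzero coefficient of $\psi-\Pi_J\psi$ in the Wick basis by the corresponding eigenvalue of $M-\lambda_J$.

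This operation, like $M$, $N$ and $\Pi_J$, is bounded and preserves each chaos. All of them therefore preserve $\A_\infty$ and the polynomials. Consequently, a linear equation involving compositions of $N$ and the $\Pi_J$ can be replaced by finitely many equations of the form \eqref{eq:lin}, by naming intermediate results and using \eqref{eq:proj}. The solutions of the original equation are exactly the restrictions of solutions of the new ones. Solutions in $\A_\infty$, and polynomial solutions, extend within their class.

\emph{Step 3: The equations.} Start with unknowns $\varphi_1,\dots,\varphi_{r+2s}$ and impose the following.
\begin{enumerate}
\item[(a)] For $l\le r$, impose $\Pi_0\varphi_l=\varphi_l$. This says that $\varphi_l=R_0\Psi_l(Z)$ with $\Psi_l\in L^2(Z)$.
\item[(b)] For each affine equation of the basic system, impose $\alpha_0R_0+\sum_l\alpha_l\varphi_l=0$.
\item[(c)] For each equation $\Psi_l=\Lambda_j\Psi_i$, impose \eqref{eq:number} with $\varphi_i$ and $\varphi_l$ in place of $R_0\Psi$ and $R_0\Psi'$.
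\item[(d)] If the $k$th squaring equation is $\Psi_l=\Psi_i^2$, impose
\begin{gather*}
\Pi_k\varphi_{r+k}=\varphi_{r+k},\qquad \Pi_kN(\varphi_i-\epsilon\varphi_{r+k})=0,\\
\Pi_k\varphi_{r+s+k}=\varphi_{r+s+k},\qquad \Pi_kN(\varphi_l-\epsilon\varphi_{r+s+k})=0 .
\end{gather*}
By \eqref{eq:copy}, these say that $\varphi_{r+k}=R_k\Psi_i(Z)$ and $\varphi_{r+s+k}=R_k\Psi_l(Z)$.
\end{enumerate}
Rewrite (a)--(d) by Step 2, scale each equation so that its coefficients lie in $[-1,1]$, and take the result as \eqref{eq:lin}. For $k\le s$ put $\ell_k(\varphi)=-\varphi_{r+s+k}$. Add unused unknowns or equations $0=0$ until the numbers of unknowns and equations have a common value $m$.

By (d), $\Phi_k=\Psi_i(Z)$, which proves Part 1. Equation \eqref{eq:quad} then reads $R_k(\Psi_i^2-\Psi_l)=0$. Together with (b) and (c), this proves Part 2. Here $\Psi_l\in\A$, because $(R_0\Psi_l)^{(k+1)}=R_0\Psi_l^{(k)}$. For Part 3, define $\varphi_1,\dots,\varphi_{r+2s}$ by the formulas in (a) and (d), and extend by Step 2.

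\section{Proof of Lemma \ref{lem:game}}\label{app:game}
\emph{Step 1: Forecasts.} Consider a pure profile with square-integrable actions and $u=f(X)$. Then $(X,Y,S)$ and $(X,Y,\eta)$ generate the same $\sigma$-field. Controller 2 cannot influence $S$ or the actions of Controller 1. By \eqref{eq:c2}, its strategy is a best response if and only if, almost surely,
\begin{equation}\label{eq:br2}
\varphi=\E[u\mid Y],\quad \mu=\E[a\mid Y],\quad \nu=\E[v\mid Y],\quad g=\eta,\quad h=\E[a'\mid X,Y,\eta].
\end{equation}
The actions $v$ and $a$ do not influence Controller 2, and the terms of \eqref{eq:c1} that contain them are unaffected by a deviation in $u$. They are therefore optimal if and only if
\begin{equation}\label{eq:br1}
v=\E[\varphi\mid X],\qquad a=\E[\varphi\mid X^+].
\end{equation}
The profile is an equilibrium if and only if \eqref{eq:br2} and \eqref{eq:br1} hold and no change of $u$ alone lowers $J^1$. Under \eqref{eq:br2} and \eqref{eq:br1} we have $\mu=M\varphi$ and $\nu=N\varphi$, so $\ell=\ell(\varphi)$.

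\emph{Step 2: Deviations in $u$.} Assume \eqref{eq:br2} and \eqref{eq:br1}. The variables $\eta_{s+1},\dots,\eta_m$ are independent of the rest of $W$. Hence $a$ has a version that does not involve them, and so does $H(X,Y,\eta):=\E[a'\mid X,Y,\eta]$. The second-stage control laws of Controller 2 satisfy, almost surely,
\[
g(X,Y,f(X)+\eta)=\eta,\qquad h(X,Y,f(X)+\eta)=H(X,Y,\eta).
\]
Let Controller 1 deviate to $u=f(X)+\delta(X)$. By Part 3 of Lemma \ref{lem:gauss}, we then have $\hat g=\delta$, $u-\hat g=f(X)$ and $h=H(X,Y,\eta+\delta)$. Thus $c^1$ changes by
\begin{equation}\label{eq:Delta}
\Delta=\tau^{-2}|\delta|^2+2\tau^6\,\delta\cdot\ell+\tau^6\big(|H(X,Y,\eta+\delta)|^2-|H(X,Y,\eta)|^2\big).
\end{equation}

Suppose in addition that \eqref{eq:lin} holds. By Part 1 of Lemma \ref{lem:forecast}, $\varphi_{r+k}=R_k\Phi_k$ with $\Phi_k\in L^2(Z)$. Hence $a_{r+k}=V_k\Phi_k=\eta_k\Phi_k$, and we may take $H_k=\eta_k\Phi_k$. The variables $V_k\Phi_k^2$ and $R_k\Phi_k^2$ are integrable, because $V_k$ and $R_k$ are independent of $Z$. They have the same conditional expectation given $X$, because $\xi_k$ has mean z zero and is independent of $(X,Z)$. Therefore
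\begin{equation}\label{eq:Delta2}
\E[\Delta\mid X]=\tau^{-2}|\delta|^2+\tau^6\sum_{k\le s}\delta_k^2\,\E[\Phi_k^2\mid X]+2\tau^6\sum_{k\le s}\delta_k\,\E[\ell_k+R_k\Phi_k^2\mid X].
\end{equation}

\emph{Step 3: Necessity.} Let the profile be an equilibrium. Then $\varphi=\E[f\mid Y]\in\A$ by Part 2 of Lemma \ref{lem:gauss}. Take $\delta$ bounded with $\delta_1=\dots=\delta_s=0$. The last term of \eqref{eq:Delta} vanishes. Replacing $\delta$ by small positive and negative multiples of itself, we obtain $\E[\delta\cdot\ell]=0$. Thus $\E[\ell_k\mid X]=0$ for $k>s$. Since $\ell_k$ is a function of $Y$, Part 1 of Lemma \ref{lem:gauss} gives \eqref{eq:lin}.

Formula \eqref{eq:Delta2} now applies. The same argument with arbitrary bounded $\delta$ gives $\E[\ell_k+R_k\Phi_k^2\mid X]=0$ for $k\le s$. Part 1 of Lemma \ref{lem:gauss} then gives \eqref{eq:quad}.

\emph{Step 4: Sufficiency.} Let $\varphi\in\A_\infty$ solve the forecast system. By Part 2 of Lemma \ref{lem:gauss}, choose $f\in L^2(X)^m$ with $\E[f\mid Y]=\varphi$. Let $u=f(X)$, define $v$ and $a$ by \eqref{eq:br1}, and let
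\[
\mu=M\varphi,\qquad \nu=N\varphi,\qquad g=S-f(X),\qquad h_k=(S_k-f_k(X))\,\Phi_k .
\]
All actions are square integrable, and \eqref{eq:br2} holds. The last sum in \eqref{eq:Delta2} vanishes, so $\E[\Delta\mid X]\ge0$ for every Borel $\delta$. No integrability of $\delta$ is needed here, since $\delta$ is constant given $X$ and the costs are nonnegative. The profile is therefore an equilibrium. If $\varphi$ is polynomial, then $f$ can be taken polynomial, and so are all the other control laws.

\section{Proof of Lemma \ref{lem:pure}}\label{app:pure}
Extend a pure equilibrium of \textbf{G1} by $b=f(X)$ and $q^1=q^2=0$. The added terms in \eqref{eq:G2} vanish under this profile and are nonnegative after any deviation. No deviation lowers the expectation of the original terms. The extension is therefore an equilibrium.

Now fix a randomized equilibrium of \textbf{G2}. Let $\mathcal F^1$ and $\mathcal F^2$ be the $\sigma$-fields generated by $(X^+,\omega^1)$ and $(X,Y,S,\omega^2)$, respectively.

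\emph{Step 1: Controller 2 recovers $u$.} Holding $u$ fixed, Controller 1 can vary $b$ and $q^1-u+b$ separately without influencing Controller 2. Optimality of these choices, and of $g$ and $q^2$, gives
\begin{equation}\label{eq:extra}
b=\E[\hat u\mid X,\omega^1],\quad q^1-u+b=\E[q^2\mid\mathcal F^1],\quad \hat u=\E[u\mid\mathcal F^2],\quad q^2=\E[q^1\mid\mathcal F^2].
\end{equation}
Since $X^+$ contains $\eta$, the pair $(X,S)$ is measurable with respect to both $\mathcal F^1$ and $\mathcal F^2$. Conditioning the second and fourth equations on it gives $\E[u-b\mid X,S]=0$. Given $X$, the vector $\eta$ is Gaussian and independent of $(u,b)$. Thus, for every $\theta$,
\[
0=\E\big[(u-b)e^{\mathrm i\theta\cdot S}\mid X\big]=\E\big[(u-b)e^{\mathrm i\theta\cdot u}\mid X\big]\,\E\big[e^{\mathrm i\theta\cdot\eta}\mid X\big].
\]
The last factor never vanishes. Hence $\E[(u-b)e^{\mathrm i(\theta\cdot u+\theta'\cdot X)}]=0$ for all $\theta,\theta'$, and so $\E[u-b\mid X,u]=0$. Using the first and third equations of \eqref{eq:extra}, we get
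\[
\E|u|^2=\E[u\cdot b]=\E[u\cdot\hat u]=\E|\hat u|^2 .
\]
It follows that $u=\hat u$ almost surely.

\emph{Step 2: The action $u$ is pure.} In terms of control laws, Step 1 says that
\[
u(X,\omega^1)=\hat u\big(X,Y,u(X,\omega^1)+\eta,\omega^2\big)\quad\text{almost surely}.
\]
Part 3 of Lemma \ref{lem:gauss} with $\delta=-u$ yields $u(X,\omega^1)=\hat u(X,Y,\eta,\omega^2)$. The right side does not involve $\omega^1$. Conditioning on $(W,\omega^2)$ shows that $u=\E[u\mid X]=:f(X)$ almost surely.

By \eqref{eq:extra}, we now have $b=f(X)$, $q^1=\E[q^2\mid\mathcal F^1]$ and $q^2=\E[q^1\mid\mathcal F^2]$. Hence $\E|q^1|^2=\E[q^1\cdot q^2]=\E|q^2|^2$, so that
\begin{equation}\label{eq:qq}
q^1(X^+,\omega^1)=q^2(X,Y,f(X)+\eta,\omega^2)\quad\text{almost surely}.
\end{equation}

\emph{Step 3: Reduction to \textbf{G1}.} Each remaining action is the conditional expectation of its target. Consider first $\varphi$, then $v$ and $a$, and then $\mu,\nu,g,h$. At each point the target is almost surely a function of $W$, so the private random variables can be dropped from the conditioning. This gives \eqref{eq:br2} and \eqref{eq:br1}, which define a pure profile of \textbf{G1}. By Part 3 of Lemma \ref{lem:gauss}, the original actions of Controller 2 agree in the two profiles also after any deviation $u=f(X)+\delta(X)$.

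Suppose that such a deviation lowers $J^1$ in \textbf{G1}. Let $X^+_\delta$ be $X^+$ with $\eta$ replaced by $\eta+\delta(X)$. In \textbf{G2}, let Controller 1 make the same deviation, keep $b=f(X)$, and replace its action $q^1$ by $q^1(X^+_\delta,\omega^1)+\delta(X)$. By Part 3 of Lemma \ref{lem:gauss} and \eqref{eq:qq}, we then have $\hat u=f(X)$ and $q^2=q^1(X^+_\delta,\omega^1)$. Both added terms in the cost of Controller 1 remain zero, so the deviation is profitable in \textbf{G2}. This is a contradiction. By Step 1 of Appendix \ref{app:game}, the pure profile is an equilibrium of \textbf{G1}.

\end{document}
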